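# Critical Smoothing for the Randomly Started Batch MAVE Algorithm in Gaussian Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MAVE algorithm fits a single-index model by alternating local linear smoothing with a least squares update of the index. We determine when it finds the index from a random start as the dimension $p$ grows. The covariates are Gaussian with unknown covariance, and each iteration uses a new batch of $n$ observations. The unknown smooth link has Hermite rank $k\ge2$, so its average derivative vanishes. The batch size and the bandwidth $h$ are powers of $p$, with $n\gg p$ and $\max(n^{-1/4},p^{-1/2})\ll h\ll1$. We prove that the threshold for success in polynomially many iterations is $n=p^{k-1}\min(p,h^{-3})$, up to a factor $p^{o(1)}$. For $k=2$, the usual bandwidth $n^{-1/5}$ therefore needs batches of size $p^2$. With over-smoothing $p^{1+\epsilon}$ is enough, although the fitted link is at first dominated by noise. On the threshold, for $k=2$ and $n\ll p^2$, the rescaled correlation between the iterate and the index converges to the absolute value of an ARCH(1) process. The stationarity boundary of this process gives an explicit critical bandwidth. Above it the number of iterations is logarithmic, and we find the constant. Below it the number is polynomial, and we find the exponent. With enough smoothing, the averaged iterate is asymptotically normal and, for normal errors, efficient up to an arbitrarily small loss from trimming.

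*Key words and phrases:* ARCH process; Bandwidth; MAVE method; Phase transition; Random initialization.

## 1 Introduction

Consider the single-index model

$$Y=g(\theta_0^\top X)+\varepsilon,\qquad X\in\mathbb R^p, \tag{1}$$

in which both the link $g$ and the direction $\theta_0$ are unknown. A standard way to fit it is the minimum average variance estimation (MAVE) of Xia, Tong, Li and Zhu (2002); see also Xia (2006). Xia, Härdle and Linton (2009), called XHL hereafter, studied a version that needs only one-dimensional smoothing. They showed that each iteration roughly halves the error. Following Härdle, Hall and Ichimura (1993), they also asked how the bandwidth should be chosen for the sake of the index, and recommended the order $n^{-1/5}$.

Their theory fixes $p$ and starts from a consistent estimator, such as the average derivative estimator (ADE) of Härdle and Stoker (1989). Yet one of their reasons for proposing the method is that ADE fails when $Eg'(\theta_0^\top X)=0$. Their first two simulated models, with Gaussian covariates and links $u^2$ and $\cos u$, are of this kind. The algorithm was started from ADE, which is inconsistent there, and it worked nevertheless. This raises two questions. When can the algorithm find the index unaided? Which bandwidth allows it to do so?

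We answer these questions for Gaussian covariates in growing dimension, when every iteration receives a new batch of $n$ observations. Let $k\ge2$ be the order of the first nonconstant term in the Hermite expansion of $g$. Under conditions (C1)–(C5) below, we prove the following.

(i) Once the correlation with the index exceeds a small negative power of $p$, the tangent of the angular error follows the map $t\mapsto t/(2+t^2)$, up to an explicit sampling term. The factor $1/2$ of XHL is the slope of this map at zero.

(ii) From a random start, the threshold batch size is $p^{k-1}\min(p,h^{-3})$. Below it the iterates remain almost orthogonal to the index for longer than any power of $p$.

(iii) For $k=2$ and $p\ll n\ll p^2$ there is a critical bandwidth $h_c$, an explicit multiple of $(p/n)^{1/3}$. We obtain the asymptotic number of iterations on both sides of $h_c$.

(iv) With enough smoothing, an average of the iterates is asymptotically normal, and splitting the sample into batches costs nothing to first order.

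Thus the bandwidth, which has only a higher order effect in the classical theory, decides whether the index is found at all. The success in (ii) with $n\ll p^k$ may be unexpected. Along a random direction the regression function varies by $p^{-k/2}\ll n^{-1/2}$, so the smoother cannot detect the link. It is the estimation error of the smoother that moves the iterate towards the index.

The closest earlier work is of three kinds.

(1) *Local theory with an unknown link.* Besides the papers above, Andresen and Spokoiny (2015) proved convergence of an alternating procedure from a good initial guess.

(2) *Global theory with Gaussian covariates.* The role of $k$ was identified by Dudeja and Hsu (2018) and by Ben Arous, Gheissari and Jagannath (2021). The latter obtained the sample size $p^{k-1}$, up to logarithms, for online gradient descent with a known link. Chandrasekher, Pananjady and Thrampoulidis (2023) analysed alternating algorithms with known links through low-dimensional recursions, and we follow them in using fresh batches. Bietti, Bruna, Sanford and Song (2022) learn the link and the index together by a gradient flow, with a guarantee that needs at least order $p^k$ observations.

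(3) *Methods built for the Gaussian or spherical design.* Spectral and tensor methods need about $p^{k/2}$ observations or fewer; see Li (1992), Damian, Pillaud-Vivien, Lee and Bruna (2024) and Joshi, Koubbi, Misiakiewicz and Srebro (2025). We do not improve on those sample sizes. Our upper and lower bounds concern the general-purpose smoothing algorithm, for which we know of no earlier threshold in the dimension or in the bandwidth.

Section 2 states the algorithm, Section 3 the main results, and Section 4 evaluates them in examples. The proofs are in Sections 5 and 6.

## 2 The batch MAVE method

Let $K$ be a kernel, $K_h(u)=K(u/h)/h$, and let $\rho$ be a trimming function. Choose a starting value $\theta_1$. Iteration $\tau$ takes a new random sample $(X_i,Y_i)$, $i=1,\dots,n$, from (1) and proceeds as follows.

**Step 0:** Rescale $\theta_\tau$ by a positive factor so that $U_i=\theta_\tau^\top X_i$ satisfies $n^{-1}\sum_iU_i^2=1$.

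**Step 1:** Put $w_i(u)=K_h(U_i-u)/\sum_lK_h(U_l-u)$. At each $u=U_j$ with $\rho(U_j)>0$, compute

$$(a(u),d(u))=\arg\min_{a,d}\sum_{i=1}^n w_i(u)\{Y_i-a-d(U_i-u)\}^2 .$$

**Step 2:** Set

$$\theta_{\tau+1}=\arg\min_{\theta'\in\mathbb R^p}\sum_{j=1}^n\rho(U_j)\sum_{i=1}^nw_i(U_j)\{Y_i-a(U_j)-d(U_j)\theta'^\top(X_i-X_j)\}^2 .$$

If a minimizer is not unique, or the result is zero, keep $\theta_{\tau+1}=\theta_\tau$.

Steps 1 and 2 are those of XHL. We differ from them in using a new batch at each iteration, in standardizing the index, in keeping $h$ constant over the iterations, and in trimming by a fixed function of the index. Repeated use of one batch is not covered by our results.

## 3 Main Results

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $He_l$ be the monic Hermite polynomials and put $b_l=E\{g(Z)He_l(Z)\}$. Limits are taken as $p\to\infty$, with $g$, $K$, $\rho$ and the law of $\varepsilon$ fixed.

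**(C1)** [Initial value] $\theta_1$ is independent of the batches, and the direction of $\Sigma^{1/2}\theta_1$ is uniform on the sphere, where $\Sigma=\mathrm{Cov}(X)$.

**(C2)** [Design and errors] $X\sim N(0,\Sigma)$, with $\Sigma$ positive definite and $\theta_0^\top\Sigma\theta_0=1$. The error $\varepsilon$ is independent of $X$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**(C3)** [Link function] $g$ is nonconstant and has a continuous third derivative of at most polynomial growth. Its Hermite rank $k=\min\{l\ge1:b_l\ne0\}$ is at least 2.

**(C4)** [Kernel and trimming] $K$ and $\rho$ are even, nonnegative, compactly supported and twice continuously differentiable. Also $\int K=\int y^2K(y)\,dy=1$ and $E\{\rho(Z)g'(Z)^2\}>0$.

**(C5)** [Batch size and bandwidth] $n=p^{s+o(1)}$ and $h=p^{-r+o(1)}$, where $s>1$ and $0<r<\min(1/2,s/4)$.

The matrix $\Sigma$ is unknown and may be arbitrarily ill conditioned. A start satisfying (C1) is obtained by regressing artificial normal noise on the covariates of a spare batch. Since $b_1=Eg'(Z)$, condition (C3) is exactly the case in which the average derivative vanishes. If $k=1$, ordinary least squares already estimates the direction (Brillinger, 1983).

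Let $m_\tau$ be the absolute correlation between $\theta_\tau^\top X$ and $\theta_0^\top X$ for a new $X$. Define

$$t_\tau=(1-m_\tau^2)^{1/2}/m_\tau,\qquad T=\min\{\tau:m_\tau\ge1/2\}.$$

Thus $t_\tau$ is the tangent of the angular error, and $m_1$ is of order $p^{-1/2}$. For $m\in[0,1]$ put $\bar m=(1-m^2)^{1/2}$ and

$$g_m(u)=Eg(mu+\bar mZ),\qquad \sigma_m^2(u)=\sigma^2+\mathrm{Var}\,g(mu+\bar mZ).$$

For $m>0$ let $\mathcal V(m)=\int\rho^2\sigma_m^2g_m'^2\varphi\big/(\int\rho g_m'^2\varphi)^2$.

**Theorem 3.1 (Global speed)** *Suppose (C2)–(C5) hold. There are $\epsilon_0,c>0$ such that, for every $D$ and uniformly over $\theta_\tau$ with $m_\tau\ge p^{-\epsilon_0}$, the following holds with conditional probability $1-O(p^{-D})$. The correlation keeps its sign, and*

$$t_{\tau+1}^2=\{1+O(p^{-c})\}\,\frac{t_\tau^2+(1+t_\tau^2)\mathcal V(m_\tau)\,p/n}{(2+t_\tau^2)^2}\le\frac18+o(1). \tag{2}$$

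One such step brings the angle below $20^\circ$, whatever the link. A further $O(\log p)$ steps give $t_\tau^2\sim\mathcal V(1)p/(3n)$. The remaining question is the size of $T$.

**Theorem 3.2 (Threshold)** *Suppose (C1)–(C5) hold.*

*(i) If $s>k-1+3r$, there is a constant $C$ such that $P(T\le C)\to1$.*

*(ii) If $s>k$, then $P(T\le p^k)\to1$.*

*(iii) If $s<\min(k,\,k-1+3r)$, then $P(\max_{\tau\le p^D}m_\tau\le p^{-1/3})\to1$ for every $D$.*

Informally, the reason is as follows. At a random start the fitted slope $d(\cdot)$ is noise of size $(nh^3)^{-1/2}$. By chance this noise has a component of size $n^{-1/2}$ along $He_{k-1}$, which pushes the update towards $\theta_0$ or $-\theta_0$. Either sign will do. The whole of the noise pushes the update in the other $p-2$ directions. When $ph^3\gg1$ the step is so long that only its direction matters. The ratio of the two pushes is of order $m^{k-1}(nh^3/p)^{1/2}$, and progress requires it to exceed $m$.

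For $k=2$ this comparison can be made exact. Put $\tilde Y=g(Z)+\varepsilon-Eg(Z)$ with $\varepsilon$ independent of $Z$, and let $\sigma_Y^2=E\tilde Y^2$. Let $K_1(y)=yK(y)$ and $\tilde K=K*K_1$. Define

$$I_0=\int\tilde K^2\int\rho^2,\qquad I_k=\int\frac{\{(\rho\varphi He_{k-1})'\}^2}{\{(k-1)!\}^2\varphi},\qquad \omega=\frac{\sigma_Y^2E(Z^2\tilde Y^2)-\{E(Z\tilde Y^2)\}^2}{\sigma_Y^4}.$$

All three are positive, the last by the strict Cauchy–Schwarz inequality. With Euler's constant $\gamma_E$, the critical bandwidth is

$$h_c=\left\{\frac{2e^{\gamma_E}\sigma_Y^2I_0}{\{Eg''(Z)\}^2I_2}\right\}^{1/3}\Big(\frac pn\Big)^{1/3}. \tag{3}$$

**Theorem 3.3 (Critical bandwidth)** *Suppose (C1)–(C5) hold with $k=2$, $1<s<2$ and $h/h_c\to\varrho\in(0,\infty)$. Put $\alpha=2e^{\gamma_E}\varrho^3$.*

*(i) The finite-dimensional distributions of $(\sqrt p\,m_\tau)_{\tau\ge1}$ converge to those of $(|\mathsf x_\tau|)_{\tau\ge1}$, where*

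$$\mathsf x_{\tau+1}=(\omega+\alpha\mathsf x_\tau^2)^{1/2}Z_\tau \tag{4}$$

*and $\mathsf x_1,Z_1,Z_2,\dots$ are independent standard normal.*

*(ii) If $\varrho>1$, then $T/\log(p^2/n)\to1/(6\log\varrho)$ in probability.*

*(iii) If $\varrho\le1$, then $\log T/\log(p^2/n)\to\kappa/4$ in probability, where $\kappa\ge0$ is the largest solution of $E|\sqrt\alpha Z|^\kappa=1$.*

Recursion (4) is the ARCH(1) model of Engle (1982). The value $\alpha=2e^{\gamma_E}\approx3.56$ is its boundary of strict stationarity (Nelson, 1990). Below the boundary, $\kappa$ is its tail index (Kesten, 1973; de Haan et al., 1989). The algorithm therefore finds the index in logarithmic time when (4) is explosive. When (4) is stationary it has to wait for an extreme value. Random recursions of Kesten's type were used by Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) to explain heavy tails in stochastic gradient methods.

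To obtain an estimator, run $\tau_1=\lceil\log^3p\rceil$ iterations, which use $N=n\tau_1$ observations. Let $\hat\theta$ be the average of the iterates $\theta_\tau$, as rescaled in Step 0, over $\lceil\log^2p\rceil=\tau_0<\tau\le\tau_1$.

**Theorem 3.4 (Precision of the average)** *Under the assumptions of Theorem 3.2(i) or of Theorem 3.3(ii),*

$$\frac Np\{1-\mathrm{corr}^2(\hat\theta^\top X,\theta_0^\top X)\}\to\mathcal V(1)=\frac{\sigma^2E\{\rho(Z)^2g'(Z)^2\}}{[E\{\rho(Z)g'(Z)^2\}]^2}$$

*in probability. Moreover $\sqrt N\,x^\top\Sigma\hat\theta\to N(0,\mathcal V(1))$ in law for nonrandom vectors $x$ with $x^\top\Sigma x=1$ and $x^\top\Sigma\theta_0=0$.*

If $\rho\le1$ equals one on a long interval, $\mathcal V(1)$ is arbitrarily close to $\sigma^2/Eg'(Z)^2$. This is the semiparametric bound for normal errors. Taking $r$ small, we obtain this precision without an initial estimator from $N=p^{k-1+\epsilon}$ observations, for any $\epsilon>0$.

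## 4 Numerical Illustration

The numbers in this section are evaluations of the limit formulas. They are not simulations.

Models A and B of XHL have $\sigma=0.2$ and links $u^2$ and $\cos u$. Both have $k=2$. The model enters (3) only through $\sigma_Y^2/\{Eg''(Z)\}^2$, which is $0.51$ for A and $0.65$ for B.

With $h\propto n^{-1/5}$ we have $r=s/5$. By Theorem 3.2 the algorithm then fails in both models for every $1<s<2$, and succeeds for $2<s<5/2$. In the same range $1<s<2$, Theorem 3.3 gives the following iteration counts near $h_c$.

*Table 1. Iterations needed to reach correlation $1/2$, with $P=p^2/n$.*

| $h/h_c$ | 2 | 1.1 | 1 | 0.761 | 0.655 | 0.545 | 0.444 |
|---|---|---|---|---|---|---|---|
| $T$ | $0.24\log P$ | $1.75\log P$ | $P^{o(1)}$ | $P^{1/4+o(1)}$ | $P^{1/2+o(1)}$ | $P^{1+o(1)}$ | $P^{2+o(1)}$ |

The last four columns correspond to $\alpha=\pi/2$, $1$, $3^{-1/2}$ and $105^{-1/4}$. XHL divide the bandwidth by $\sqrt2$ at every iteration. The table suggests that, from an uninformative start, this reduction should wait until the index has been located.

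## 5 Proof of Theorems

The algorithm is equivariant under invertible linear maps of $X$, so we take $\Sigma=I$. It also commutes with $\theta\mapsto-\theta$, because $K$ and $\rho$ are even. Hence $(m_\tau)$ is a Markov chain. It suffices to study one iteration from a unit vector $\theta$ with $m=\theta^\top\theta_0\in[0,1]$. Write $\theta_0=m\theta+\bar m\theta_*$, with $\theta_*$ a unit vector orthogonal to $\theta$. The new value of $m$ is denoted by $m^+$, and similarly for other quantities.

All bounds are uniform in $m$, and $c,C$ are positive constants that may change. An event is *negligible* if its probability is $O(p^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $\{|A|>p^\epsilon B\}$ is negligible for every $\epsilon>0$. For nonrandom quantities, $A\lesssim B$ means $A\le CB$, and $A\ll B$ means $A\le p^{-c}B$, for large $p$. Let

$$\delta=(nh)^{-1/2},\quad \nu=(nh^3)^{-1},\quad\gamma=h^2+\delta,\quad\eta=\sqrt h+\sqrt{p/n},\quad R_0=\sqrt{ph^3}.$$

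By (C5), $\gamma\ll h^{3/2}$, $\nu\ll h$, $\eta\ll1$ and $p^{-1/2}\ll h$. Let

$$\Gamma=m^{2k}+\nu,\qquad\varsigma=(m^{k-1}+\sqrt\nu)/\sqrt n,\qquad\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3,$$

where

$$\mathcal E_1=m^k\delta,\qquad\mathcal E_2=\Big(\gamma+\frac pn\Big)\sqrt\nu\,m^{k-1},\qquad\mathcal E_3=\Big(\eta+\frac p{n\sqrt h}\Big)\sqrt{\frac\nu n}.$$

We have $n^{-1/2}=h^{3/2}\sqrt\nu$, $\delta=h\sqrt\nu$ and $n\mathcal E_3=h^{-1}+\sqrt{p\nu}+p/(nh^2)$. It follows term by term that

$$\eta\varsigma\lesssim\mathcal E,\qquad\varsigma+\mathcal E\lesssim\eta\sqrt\nu,\qquad\varsigma+\mathcal E\ll\sqrt{p/n},\qquad\mathcal E_3\le3\sqrt p/n. \tag{5}$$

If $s\ge\min(k,k-1+3r)$, then $p/n\ll h^2$ and $h^{-1}\ll n^{1/k}$. Also $m^k+n^{-1/2}\ge mn^{-1/2+1/(2k)}$. In that case, therefore,

$$\mathcal E_1+\mathcal E_2\ll m^{2k-1}+m^{k-1}/\sqrt n,\qquad\mathcal E_3\ll\sqrt{\nu/n}. \tag{6}$$

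Finally, let $\psi_m(u)=Eg'(mu+\bar mZ)$, $J=\int\rho\psi_m^2\varphi$ and

$$S=m^2J+\nu\int K_1^2\int\rho\sigma_m^2,\qquad Q=\int\rho^2\sigma_m^2g_m'^2\varphi+\nu\int\tilde K^2\int\rho^2\sigma_m^4,$$

$$R=\frac{\sqrt{pQ/n}}{2S},\qquad v^2=\frac{\sigma_Y^2}{n}\big(b_k^2I_km^{2k-2}+\omega\sigma_Y^2I_0\nu\big).$$

**Lemma 5.1 (Link function)** *We have $g_m'=m\psi_m$ and $E\{Zg(mu+\bar mZ)\}=\bar m\psi_m(u)$. In the $C^2$ norm on any compact interval,*

$$\psi_m=m^{k-1}b_kHe_{k-1}/(k-1)!+O(m^k).$$

*Moreover $J\asymp m^{2k-2}$, $S\asymp Q\asymp\Gamma$, $\mathcal V(m)\asymp m^{-2k}$, $R\asymp\{p/(n\Gamma)\}^{1/2}$ and $v\asymp\varsigma$.*

**Lemma 5.2 (One iteration)** *Outside a negligible event, the new iterate is a positive multiple of $\theta+\Delta_1\theta_*+\Delta_2$. The vector $\Delta_2$ has a rotationally invariant law in the orthogonal complement of $\{\theta,\theta_*\}$, and*

$$2S\Delta_1=\{1+O_\prec(p^{-c})\}\,m\bar mJ+\Xi+O_\prec(\mathcal E), \tag{7}$$

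$$|\Delta_2|=R+O_\prec\{p^{-c}(R+|\Delta_1|)\}. \tag{8}$$

*Here $\Xi=\Xi_1+\Xi_2$, both terms have mean zero, and for every $q\ge2$,*

$$\|\Xi_1\|_q\le C_q\frac{m^{k-1}}{\sqrt n},\quad\|\Xi_2\|_q\le C_q\sqrt{\frac\nu n},\quad\sup_y|P(\Xi\le vy)-\Phi(y)|\le C(\sqrt h+m). \tag{9}$$

In particular, outside a negligible event,

$$m^+=\frac{|m+\bar m\Delta_1|}{(1+|\Delta|^2)^{1/2}},\qquad|\Delta|^2:=\Delta_1^2+|\Delta_2|^2=\{1+O_\prec(p^{-c})\}(\Delta_1^2+R^2). \tag{10}$$

Put $B=(m^{2k-1}+\varsigma)/\Gamma$. Lemma 5.1 gives

$$B\gtrsim\min\Big(1,\frac{m^{2k-1}}\nu\Big),\qquad\frac BR\gtrsim m^{k-1}\,\frac{m^k+n^{-1/2}}{m^k+\sqrt\nu}\sqrt{\frac np}. \tag{11}$$

**Lemma 5.3 (Ascent)** *Let $s\ge\min(k,k-1+3r)$ and $\underline m\ge1/p$. Suppose that, for some $c_1>0$, we have $\min(B,B/R)\gtrsim\min(p^{c_1}m,1)$ for all $m\in[\underline m,1/2]$. Then, uniformly over starting values $m\ge\underline m$, the chain reaches $[1/2,1]$ within a bounded number of steps with probability tending to one.*

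**Proof of Theorem 3.1** Let $m\ge p^{-\epsilon_0}$ with $\epsilon_0$ small. Then $\nu\ll m^{2k}$. Hence $S=m^2J\{1+O(p^{-c})\}$ and

$$4R^2=\{1+O(p^{-c})\}\mathcal V(m)p/n\ll1 .$$

By (5), (7) and (8),

$$\Delta_1=\frac{\bar m}{2m}\{1+O_\prec(p^{-c})\}+O_\prec\big(p^{-c}\sqrt{p/n}\big),\qquad|\Delta_2|=R+O_\prec\{p^{-c}(R+\bar m)\}. \tag{12}$$

The vector $\theta+\Delta_1\theta_*+\Delta_2$ has component $m+\bar m\Delta_1$ along $\theta_0$. This equals $m(2+t^2)\{1+O_\prec(p^{-c})\}/2$, which is positive. The component along the unit vector $\bar m\theta-m\theta_*$ is $\bar m-m\Delta_1$. Therefore

$$(t^+)^2=\frac{(\bar m-m\Delta_1)^2+|\Delta_2|^2}{(m+\bar m\Delta_1)^2}.$$

Since $R\gtrsim\sqrt{p/n}$, the numerator is $\{1+O_\prec(p^{-c})\}(\bar m^2/4+R^2)$. This gives the equality in (2). The inequality follows from $t^2/(2+t^2)^2\le1/8$ and $\mathcal V(m)p/n\to0$. ■

**Proof of Theorem 3.2** (i) Let $\underline m=p^{-1/2-\epsilon}$, so that $P(m_1\ge\underline m)\to1$. The middle factor in the second bound of (11) is at least $h^{3/2}$. Thus $B/R\gtrsim m\cdot m^{k-2}(nh^3/p)^{1/2}$. We have $nh^3\gg p^{k-1}$. For small $\epsilon$ and $m\ge\underline m$, both $m^{k-2}(nh^3/p)^{1/2}$ and $m^{2k-2}/\nu$ are therefore $\gg1$. Lemma 5.3 applies.

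(ii) By (i) we may assume $k<s\le k-1+3r$, so that $R_0\ll1$. For small $\epsilon$ put

$$\underline m=p^{-1/2-\epsilon},\qquad m^*=(p^\epsilon\nu)^{1/(2k-2)}.$$

For $m\ge m^*$ we have $R\lesssim R_0\le1$ and $B\gtrsim\min(1,p^\epsilon m)$. By Lemma 5.3 it suffices to reach $m^*$.

Let $\underline m\le m\le m^*$ and $\Theta=m^{2k-2}/\nu\le p^\epsilon$. Then $\Gamma\asymp\nu$. Since $s>k$, (5) and (6) give $m^{k-1}/\sqrt n+\mathcal E\ll m^{2k-1}$. Hence, outside a negligible event,

$$\bar m\Delta_1\ge2cm\Theta+\zeta,\qquad\zeta=\bar m\Xi_2/(2S),\qquad E\zeta=0,\qquad\|\zeta\|_q\le C_qh^{3/2}.$$

Also $|\Delta_1|\prec m\Theta+h^{3/2}\lesssim p^\epsilon m$, and

$$|\Delta|^2/\Theta\prec m^2\Theta+p/(nm^{2k-2})\le p^{-2\epsilon}$$

for small $\epsilon$. By (10), outside a negligible event,

$$m^+\ge m+\bar m\Delta_1-(m+|\Delta_1|)|\Delta|^2\ge m+b+\zeta,\qquad b=c\,\underline m^{2k-1}/\nu .$$

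Let $\zeta_\tau$ be the variable $\zeta$ of iteration $\tau$, set to zero once the chain has left $[\underline m,m^*]$. The Hájek–Rényi inequality for martingales (Chow, 1960) gives

$$P\Big(\Big|\sum_{\tau\le j}\zeta_\tau\Big|\ge\underline m+\frac{bj}2\text{ for some }j\Big)\le\sum_{j\ge1}\frac{E\zeta_j^2}{(\underline m+bj/2)^2}\lesssim\frac{h^3}{b\underline m}\lesssim\frac1{n\underline m^{2k}}\to0 .$$

Moreover $P(m_1\ge2\underline m)\to1$. With probability tending to one, the chain thus stays above $\underline m$ until it passes $m^*$. This takes at most $1+2/b\le p^{k-1/4}$ steps.

(iii) Put $\ell=p^{\epsilon-1/2}\{1+p/(n\sqrt h)\}$. For small $\epsilon$,

$$\ell\ll p^{-1/3},\qquad\ell^k\ll n^{-1/2},\qquad\ell^{k-2}\ll\min(\sqrt{p\nu},\,p/\sqrt n). \tag{13}$$

Indeed, if $s\ge1+r/2$, then $\ell=p^{\epsilon-1/2+o(1)}$, and (13) follows from $s<k$ and $s<k-1+3r$. If $s<1+r/2$, then $s<5/4$, the last minimum is $\gg1$, and $h\ge n^{-1/4}$ gives $\ell\lesssim p^{\epsilon-3/8}$. So (13) holds again.

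Let $m\le\ell$. Then $S\asymp\nu$ and $R\asymp R_0$. Put $R_1=\min(R_0,R_0^2)$, so that $\nu R_1=\min(\sqrt{p\nu/n},\,p/n)$. By (13) and $\ell\le\sqrt h$,

$$m^{2k-1}+\mathcal E_1+\gamma\sqrt\nu\,m^{k-1}\lesssim\ell^{k-1}/\sqrt n\ll\ell\nu R_1 .$$

Also $(p/n)\sqrt\nu\ll\nu R_1$. The definition of $\ell$ and the last bound in (5) give $\mathcal E_3\ll\ell\nu R_1$. Finally $\sqrt{\nu/n}\ll\ell\nu R_0$. Together these show

$$m^{2k-1}+\mathcal E\ll\ell\nu R_1,\qquad\varsigma\ll\ell\nu R_0 .$$

Let $y=m/\ell$. By (7) and (10) there are $c_2>0$ and $c_3\in(0,\epsilon)$ such that, outside a negligible event,

$$y^+\le\frac{|y+\zeta|+p^{-c_3}R_1}{(1+c_2R_0^2)^{1/2}},\qquad E\zeta=0,\qquad\|\zeta\|_q\le C_qp^{-c_3}R_0 .$$

We use the following inequality (Rio, 2009). If $q\ge2$ and $E(\zeta\mid y)=0$, then

$$\|y+\zeta\|_q^2\le\|y\|_q^2+(q-1)\|\zeta\|_q^2. \tag{14}$$

Let $u_\tau$ be the $L^q$ norm of $(m_\tau/\ell)1\{\max_{j<\tau}m_j\le\ell\}$. Since $m_\tau/\ell\le p$, the negligible event contributes less than any power of $p$ to this norm. Thus

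$$u_{\tau+1}\le\frac{(u_\tau^2+C_qp^{-2c_3}R_0^2)^{1/2}+2p^{-c_3}R_1}{(1+c_2R_0^2)^{1/2}}.$$

We have $u_1\le C_qp^{-\epsilon}$ and $(1+c_2R_0^2)^{1/2}-(1+c_2R_0^2/2)^{1/2}\gtrsim R_1$. By induction, $u_\tau\le p^{-c_3/2}$ for all $\tau$ when $p$ is large. Markov's inequality gives $P(\max_{\tau\le p^D}m_\tau>\ell)\le p^{D-qc_3/2}$. This tends to zero for large $q$. ■

**Proof of Theorem 3.3** Here $s=1+3r$, $p\nu\asymp1$ and $R_0\gg1$. Put

$$x=\sqrt p\,m,\qquad x_*=(p^2/n)^{1/4},\qquad\alpha_p=\frac{b_2^2I_2}{p\nu\sigma_Y^2I_0}.$$

Since $b_2=Eg''(Z)$, we have $\alpha_p=2e^{\gamma_E}(h/h_c)^3\to\alpha$.

*The recursion.* Let $x\le p^{\epsilon_1}x_*$, that is $m\le p^{\epsilon_1}n^{-1/4}$, with $\epsilon_1$ small. Then $m^4\ll\nu$, and so

$$Q=\nu\sigma_Y^4I_0\{1+O(p^{-c})\},\qquad nv^2/Q=(\omega+\alpha_px^2)\{1+O(p^{-c})\}.$$

By (6) and (7), $|\Delta_1|/R\prec\sqrt n\,m^3+m+\sqrt\nu\ll1$. The denominator in (10) is therefore $R\{1+O_\prec(p^{-c})\}$. Next, $\sqrt p/(2SR)=\sqrt{n/Q}$, and $b(x):=\sqrt{n/Q}\,mJ$ satisfies

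$$0\le b(x)\lesssim x^3/x_*^2\le p^{2\epsilon_1}x .$$

The constants $c$ stay bounded away from zero as $\epsilon_1\to0$. For small $\epsilon_1$ we obtain

$$x^+=\big|(\omega+\alpha_px^2)^{1/2}\zeta+b(x)\big|+O_\prec\{p^{-c}(1+x)\},\qquad\zeta=\Xi/v. \tag{15}$$

By (9), $\zeta$ has bounded moments, and its distribution function is within $O(p^{-c})$ of $\Phi$. For bounded $x$ we have $b(x)\to0$ uniformly. Part (i) follows.

Let $\mathcal M(q)=E|\sqrt\alpha Z|^q$. The function $\log\mathcal M$ is strictly convex, vanishes at $0$ and tends to infinity. Since $E\log Z^2=-\gamma_E-\log2$, its slope at $0$ is $\mu=\frac32\log\varrho$.

*Lower bounds on $T$.* Let $T'\le T$ be the first time that $x_\tau>x_*^{1-\epsilon}$. Below this level $b(x)=o(x)$. So (15) gives, uniformly,

$$E(x^+)^q=(\omega+\alpha x^2)^{q/2}\{E|Z|^q+o(1)\}\le\mathcal M_1x^q+C$$

for any fixed $q>0$ and $\mathcal M_1>\mathcal M(q)$. Hence $u_\tau=E(x_\tau^q;T'\ge\tau)$ satisfies $u_1\le C$ and $u_{\tau+1}\le\mathcal M_1u_\tau+C$. Moreover

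$$P(T'\le j)\le x_*^{-q(1-\epsilon)}\sum_{\tau\le j}u_\tau .$$

If $\varrho>1$, the sum is $O(\mathcal M_1^j)$. Let $\mathcal M_1\downarrow\mathcal M(q)$ and then $q,\epsilon\downarrow0$. This gives $T\ge\{1-o_P(1)\}\mu^{-1}\log x_*$. If $\varrho<1$, take $q<\kappa$ and $\mathcal M_1<1$. The sum is then $O(j)$, and $T\ge x_*^{\kappa-o_P(1)}$. If $\varrho=1$, then $\kappa=0$ and there is nothing to prove.

*Upper bounds on $T$.* Fix a small $\epsilon$ with $x_*^\epsilon\le p^{\epsilon_1}$. Let $T''$ be the first time that $x_\tau>x_*^{1+\epsilon}$. Above this level (11) gives

$$B\gtrsim\min(1,mx^2),\qquad B/R\gtrsim m\min(x^2/x_*^2,\sqrt{n/p}).$$

By Lemma 5.3, $P(T\le T''+C)\to1$.

Below the level we use (15) and the inequality $P(|Z+b|\le y)\le P(|Z|\le y)$. They give

$$P\{x^+\le(\omega+\alpha_px^2)^{1/2}y\}\le P(|Z|\le y)+p^{-c},\qquad y\ge0 .$$

Define $A_p$ by $P(|Z|>A_p)=p^{-c}$. Then $x^+$ stochastically dominates $(\omega+\alpha_px^2)^{1/2}|Z|1(|Z|\le A_p)$. By the quantile transform, we can realize the chain together with independent standard normal variables $Z_\tau$ so that

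$$x_{\tau+1}\ge(\omega+\alpha_px_\tau^2)^{1/2}|Z_\tau|1(|Z_\tau|\le A_p),\qquad\tau<T''.$$

Call a block $Z_\tau,\dots,Z_{\tau+j}$ *successful* if all its members are at most $A_p$ in absolute value and

$$\sqrt\omega\,|Z_\tau|\prod_{i=1}^j\sqrt{\alpha_p}\,|Z_{\tau+i}|>x_*^{1+\epsilon}.$$

A successful block forces $T''\le\tau+j+1$.

If $\varrho>1$, take $j=\lceil(1+2\epsilon)\mu^{-1}\log x_*\rceil$. By the law of large numbers, the first block is successful with probability tending to one. Since $\mu^{-1}\log x_*=\log(p^2/n)/(6\log\varrho)$, part (ii) follows.

If $\varrho\le1$, take $q>\kappa$, so that $\mathcal M(q)>1$. Tilt the laws of $Z_{\tau+1},\dots,Z_{\tau+j}$ by the density $|\sqrt\alpha z|^q/\mathcal M(q)$. Under the tilted law, $\log|\sqrt\alpha Z|$ has a mean $\mu_q>0$, and $P(|Z|>A_p)=O(p^{-c/2})$. Take $j=\lceil(1+2\epsilon)\mu_q^{-1}\log x_*\rceil$. With tilted probability tending to one, the block is successful and $\prod_{i\le j}|\sqrt\alpha Z_{\tau+i}|\le x_*^{1+3\epsilon}$. Its true probability of success is therefore at least $x_*^{-q(1+3\epsilon)}/2$. Disjoint blocks are independent, so $P(T''\le x_*^{q(1+4\epsilon)})\to1$. Letting $q\downarrow\kappa$ and $\epsilon\downarrow0$ proves (iii). ■

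**Proof of Theorem 3.4** In both cases $T=O_P(\log p)$. After time $T$, Theorem 3.1 gives $t_{\tau+1}^2\le t_\tau^2/3+Cp/n$. With probability tending to one, therefore, $t_\tau^2\lesssim p/n$ for $\tau_0<\tau\le\tau_1+1$, and the correlation has constant sign in this range.

Let $z_\tau$ be the projection of $\theta_\tau/|\theta_\tau|$ on $\theta_0^\perp$. In the notation of one iteration, $z=\bar m(\bar m\theta-m\theta_*)$. Thus (12) gives

$$z_{\tau+1}=z_\tau/2+\Delta_{2,\tau}+O_\prec\big(p^{-c}\sqrt{p/n}\big).$$

Summing over $\tau_0<\tau\le\tau_1$, we get $\sum z_\tau=2\sum\Delta_{2,\tau}+O_P(\sqrt{p/n})$.

By (12) and the continuity of $\mathcal V$ at 1, $4|\Delta_{2,\tau}|^2=\{1+o_P(1)\}\mathcal V(1)p/n$ uniformly in $\tau$. By conditional rotational invariance, the inner product of two distinct terms is $O_\prec(\sqrt p/n)$. Hence

$$\Big|\sum z_\tau\Big|^2=\{1+o_P(1)\}(\tau_1-\tau_0)\mathcal V(1)p/n .$$

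The rescaled iterates have length $1+O_\prec(n^{-1/2})$. So $|\hat\theta|\to1$ in probability, and the first assertion follows.

The law of $\hat\theta$ is invariant under rotations that fix $\theta_0$. Its projection on $\theta_0^\perp$ therefore has a uniform direction, and this gives the second assertion. ■

## 6 Proofs of the Lemmas

We begin with two auxiliary results. Write $U_i=\theta^\top X_i$ and $V_i=\theta_*^\top X_i$, and let $U,V\in\mathbb R^n$ collect these values. The remaining coordinates form an $n\times(p-2)$ standard Gaussian matrix $G$, independent of $U$, $V$ and the responses. Put

$$e_i=Y_i-g_m(U_i),\qquad\xi_i=V_ie_i-\bar m\psi_m(U_i).$$

Both have conditional mean zero given $U_i$, by Lemma 5.1. Fix a compact interval $\mathcal I$ whose interior contains the support of $\rho$. On $\mathcal I$, all conditional moments of $e_i$ and $\xi_i$ are bounded uniformly in $m$. For a function on an interval let $\|F\|_h=\sup|F|+h\,\mathrm{Lip}(F)$. This norm is submultiplicative.

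**Lemma 6.1 (Summations)** *(a) Let $\zeta_i$ be one of $1,V_i,V_i^2,e_i,e_i^2,\xi_i$, and let $\bar\zeta(u)=E(\zeta_i\mid U_i=u)$. Then*

$$\sup_{I,F}\frac1{|I|\,\|F\|_h}\Big|\frac1n\sum_{U_i\in I}\zeta_iF(U_i)-\int_I\bar\zeta F\varphi\Big|\prec\delta,$$

*where the supremum is over intervals $I\subset\mathcal I$ with $|I|\ge h$ and Lipschitz functions $F$ on $I$.*

*(b) Let $a_i$ and $a_{il}$ be functions of $U$ that vanish unless the corresponding $U_i$ and $U_l$ lie in $\mathcal I$. Conditionally on $U$, for $\zeta=e$ or $\xi$,*

$$\Big\|\sum_ia_ie_i\Big\|_q^2\le C_q\sum_ia_i^2,\qquad\Big\|\sum_{i\ne l}a_{il}e_i\zeta_l\Big\|_q^2\le C_q\sum_{i\ne l}a_{il}^2 .$$

**Proof of Lemma 6.1** (a) By treating positive and negative parts separately, assume $\zeta_i\ge0$. For $F=1$ on a fixed interval of length at most $2h$, Rosenthal's inequality bounds the $L^q$ norm of the centred sum by $C_q\sqrt{h/n}=C_qh\delta$. Take a union bound over endpoints on a grid of mesh $1/n$, and use monotonicity between grid points. The centred sums are then $O_\prec(h\delta)$ simultaneously for all intervals of length at most $h$. Now cut $I$ into at most $2|I|/h$ such intervals and integrate by parts on each.

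(b) The first bound follows by iterating (14). For the second, the terms with $i<l$ form a martingale with increments $\zeta_l\sum_{i<l}a_{il}e_i$. Apply (14), independence and the first bound. The terms with $i>l$ are treated in the reverse order. ■

Part (a) is uniform in $F$, so it applies to functions that depend on the data. The next lemma is an elementary case of an anisotropic law for random matrices; see Knowles and Yin (2017), whose notation $\prec$ we have adopted.

**Lemma 6.2 (Inverse matrix)** *Let the nonnegative definite $n\times n$ matrix $L$ and the vectors $x,y$ be independent of $G$. Suppose that $\|L\|\prec\Gamma$, and that $\mathrm{tr}L\ge cn\Gamma$ outside a negligible event. Put $\mathcal G=G^\top LG$, $H=G\mathcal G^{-1}G^\top$ and $\vartheta=\mathrm{tr}\,\mathcal G^{-1}$. Then $\|\mathcal G-(\mathrm{tr}L)I\|\prec\Gamma\sqrt{np}$, $\vartheta\prec p/(n\Gamma)$, and*

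$$x^\top Hy=\vartheta\,x^\top(I+\vartheta L)^{-1}y+O_\prec\Big(\frac{\sqrt p\,|x||y|}{n\Gamma}\Big). \tag{16}$$

**Proof of Lemma 6.2** Condition on $L,x,y$ and rescale so that $\Gamma=1$. By rotational invariance take $L=\mathrm{diag}(l_i)$. Bernstein's inequality for weighted sums of chi-squared variables, applied on a $1/4$-net of the sphere, gives the bound on $\mathcal G$. The bound on $\vartheta$ follows.

For $i\ne j$, let $\mathcal G_0$ be $\mathcal G$ with the contributions of the rows $G_i,G_j$ removed. These contributions have norm $O_\prec(p)$, so $\|\mathcal G_0^{-1}\|\prec1/n$. Since the perturbation has rank two, $\mathrm{tr}\,\mathcal G_0^{-1}=\vartheta+O_\prec(1/n)$. Concentration of Gaussian quadratic forms gives

$$A:=(G_i,G_j)^\top\mathcal G_0^{-1}(G_i,G_j)=\vartheta I_2+O_\prec(\sqrt p/n).$$

By Woodbury's formula, the $\{i,j\}$ block of $H$ is $A\{I_2+\mathrm{diag}(l_i,l_j)A\}^{-1}$. Hence, uniformly,

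$$H_{ii}=\vartheta/(1+\vartheta l_i)+O_\prec(\sqrt p/n),\qquad H_{ij}\prec\sqrt p/n .$$

Multiply the rows of $G$ by independent random signs. This preserves the law of $G$ and multiplies $H_{ij}$ by the product of two signs. The moment inequality for quadratic forms in random signs gives

$$\sum_{i\ne j}x_iy_jH_{ij}\prec|x||y|\max_{i\ne j}|H_{ij}|,$$

and (16) follows. ■

**Proof of Lemma 5.1** The two identities follow from differentiation under the integral and Gaussian integration by parts. For $|m|<1$,

$$\psi_m(u)=\int g'(y)\,\bar m^{-1}\varphi\{(y-mu)/\bar m\}\,dy$$

is jointly analytic in $(m,u)$. By Mehler's formula its power series in $m$ is $\sum_lm^lb_{l+1}He_l(u)/l!$. This gives the expansion for $m\le1/2$. For $m\ge1/2$ the expansion asserts only boundedness in $C^2$, which follows from (C3).

The function $m^{2-2k}J$ extends continuously to $[0,1]$. It is positive at 0 by the expansion, and at 1 by (C4). It is positive in between because $\psi_m$ is a nonzero analytic function. The same argument applies with $\rho^2$ in place of $\rho$. Since $\sigma^2\le\sigma_m^2\le C$ on $\mathcal I$, the other assertions follow. ■

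**Proof of Lemma 5.2** Let $\hat\sigma^2=|U|^2/n$. Step 0 amounts to using the unit vector $\theta$ with bandwidth $\hat\sigma h$ and trimming function $\rho(\cdot/\hat\sigma)$. We continue to write $h$ and $\rho$ for these. This is legitimate because $\hat\sigma=1+O_\prec(n^{-1/2})$ is a function of $U$, and every estimate below is either uniform over test functions or conditional on $U$. The substitution changes $J,S,Q,v$ by factors $1+O(|\hat\sigma-1|)$, which are within the stated errors.

*The local fits.* Let

$$M_j^\zeta(u)=\frac1n\sum_iK_h(U_i-u)\{(U_i-u)/h\}^j\zeta_i,\qquad f_j=M_j^1 .$$

Apply Lemma 6.1(a) to these sums and to their derivatives in $u$. Uniformly near the support of $\rho$,

$$f_0,f_2=\varphi+O_\prec(\gamma),\quad f_1=h\varphi'+O_\prec(\gamma),\quad\|f_j\|_h\prec1,\quad\|M_j^e\|_h+\|M_j^\xi\|_h\prec\delta .$$

The slope is $d=(f_0M_1^Y-f_1M_0^Y)/\{h(f_0f_2-f_1^2)\}$. It is unchanged when $g_m(u)$ is subtracted from the responses, and the fit reproduces linear functions. Since $|g_m'|+|g_m''|\lesssim m^k$, we get $\|d\|_h\prec\sqrt\Gamma$ and

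$$d=g_m'+d^0+O_\prec(hm^k+\gamma\sqrt\nu),\qquad d^0=\frac{M_1^e}{h\varphi}-\frac{\varphi'M_0^e}{\varphi^2}. \tag{17}$$

Likewise $a=g_m+O_\prec(\delta+h^2m^k)$. The residuals of the fit at $u$ are thus

$$\hat e_i(u)=e_i+F_u(U_i),\qquad F_u(y)=g_m(y)-a(u)-d(u)(y-u),$$

and $\|F_u\|_h\prec\delta+h^2m^k\lesssim\min(\gamma,h\sqrt\Gamma)$ on the kernel window.

*The normal equations.* Put $A=\rho d^2/f_0$ and

$$\Omega_{ij}=n^{-1}K_h(U_i-U_j)\{A(U_i)+A(U_j)\}.$$

Let $\Lambda$ be the diagonal matrix of row sums of $\Omega$, and let $L=\Lambda-\Omega$. This is a graph Laplacian, so it is nonnegative definite. Let

$$W_i=\sum_j\rho(U_j)d(U_j)w_i(U_j)\hat e_i(U_j).$$

The local residuals are orthogonal to $1$ and $U$ under the weights $w_i(u)$. Writing the minimizer in Step 2 as $\theta+D$, we therefore have

$$\mathbf X^\top L\mathbf X\,D=\mathbf X^\top W,\qquad U^\top W=0,\qquad\mathbf X=(U,V,G). \tag{18}$$

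From the definitions,

$$\Lambda_{ii}=\lambda(U_i),\qquad(LU)_i=\lambda_1(U_i),\qquad W_i=e_i\tilde d(U_i)+\tilde F(U_i),$$

where

$$\lambda(y)=\frac1n\sum_jK_h(y-U_j)\{A(y)+A(U_j)\},\qquad\tilde d(y)=\frac1n\sum_jK_h(y-U_j)\frac{\rho d}{f_0}(U_j).$$

The function $\lambda_1$ is $\lambda$ with an extra factor $y-U_j$ in the sum. The function $\tilde F$ is $\tilde d$ with an extra factor $F_{U_j}(y)$. All four vanish outside $\mathcal I$, and

$$\|\lambda\|_h\prec\Gamma,\quad\|\lambda_1\|_h\prec h\Gamma,\quad\|\tilde d\|_h\prec\sqrt\Gamma,\quad\|\tilde F\|_h\prec h\Gamma,\quad\|L\|\le2\sup\lambda\prec\Gamma. \tag{19}$$

*Sums of squares.* By (17) and Lemma 6.1(a),

$$\hat S:=\frac1n\sum_j(\rho d^2)(U_j)=\int\rho\varphi\Big(g_m'+\frac{M_1^e}{h\varphi}\Big)^2+O_\prec(h\Gamma).$$

Expand the square. The part linear in the $e_i$ has coefficients $O\{m^k/(nh)\}$. The off-diagonal quadratic part has $O_\prec(n^2h)$ nonzero coefficients, each $O(n^{-2}h^{-3})$. By Lemma 6.1(b), both parts are $O_\prec(\sqrt h\,\Gamma)$. By Lemma 6.1(a), the diagonal part is $\nu\int K_1^2\int\rho\sigma_m^2+O_\prec(h\nu)$. Hence $\hat S=S\{1+O_\prec(\sqrt h)\}$.

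Lemma 6.1(a) and (17) also give

$$\tild=\rho g_m'+\frac{\rho\,K_h*M_1^e}{h\varphi}+O_\prec(h\sqrt\Gamma),\qquad\frac{|W|^2}n=\int\sigma_m^2\tilde d^2\varphi+O_\prec(h\Gamma).$$

The same expansion, with $\tilde K$ in place of $K_1$, yields

$$|W|^2=nQ\{1+O_\prec(\sqrt h)\}. \tag{20}$$

Next, $\mathrm{tr}\Lambda=2n\hat S$, $\mathrm{tr}\Omega\prec\Gamma/h$ and $U^\top LU=h^2\sum_j(Af_2)(U_j)$. By Lemma 6.1(a), $V^\top\Lambda V=\mathrm{tr}\Lambda+O_\prec(n\delta\Gamma)$ and $\max_i|(\Omega V)_i|\prec\delta\Gamma$. Therefore

$$\frac{\mathrm{tr}L}{2nS},\quad\frac{V^\top LV}{2nS},\quad\frac{U^\top LU}{nh^2S}\quad\text{are all }1+O_\prec(\sqrt h). \tag{21}$$

*The numerator.* We have $V^\top W=\sum_j(\rho d\hat\psi)(U_j)$, where $\hat\psi(u)=\sum_iw_i(u)V_i\hat e_i(u)$. Put $\beta=\bar mm^{k-1}+\delta$. By Lemma 6.1(a), $\sum_iw_i(u)V_iF_u(U_i)\prec\gamma\delta$. By Taylor's formula and $f_1\prec h$,

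$$\sum_iw_i(u)\psi_m(U_i)=\psi_m(u)+O_\prec(h^2m^{k-1}).$$

Hence $\hat\psi=\bar m\psi_m+M_0^\xi/\varphi+O_\prec(\gamma\beta)$, and the leading part has $\|\cdot\|_h$ norm $O_\prec(\beta)$. With (17) and Lemma 6.1(a),

$$\frac{V^\top W}n=\int\rho\varphi\,(g_m'+d^0)\Big(\bar m\psi_m+\frac{M_0^\xi}\varphi\Big)+O_\prec\{(hm^k+\gamma\sqrt\nu)\beta\}.$$

The remainder is $O_\prec(hm\bar mJ+\mathcal E)$. The integral consists of four products. The two that involve $g_m'$ equal $m\bar mJ$ and $O_\prec(\mathcal E_1)$.

The product of $d^0$ and $\bar m\psi_m$ gives $\Xi_1=n^{-1}\sum_i\chi(U_i)e_i$, where

$$\chi(y)=\bar m\int(\rho\psi_m)(u)\Big\{\frac{y-u}{h^2}-\frac{\varphi'(u)}{\varphi(u)}\Big\}K_h(y-u)\,du=-\bar m\frac{(\rho\varphi\psi_m)'}\varphi(y)+O(hm^{k-1}).$$

The last product is $n^{-2}\sum_{i,l}\Psi_{il}e_i\xi_l+O_\prec(\delta^2)$, where

$$\Psi_{il}=\int\frac\rho\varphi(u)\frac{U_i-u}{h^2}K_h(U_i-u)K_h(U_l-u)\,du=\frac1{h^2}\Big\{\frac\rho\varphi(U_i)\tilde K\Big(\frac{U_i-U_l}h\Big)+O(h)\Big\}.$$

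This coefficient vanishes unless $U_i,U_l\in\mathcal I$ and $|U_i-U_l|\le Ch$. Since $\tilde K$ is odd, the terms with $i=l$ sum to $O_\prec(\delta^2)$, and $\delta^2\le\mathcal E_3$. Let $\Xi_2$ be the sum over $i\ne l$. Then

$$V^\top W/n=\{1+O_\prec(h)\}m\bar mJ+\Xi_1+\Xi_2+O_\prec(\mathcal E). \tag{22}$$

*The law of $\Xi$.* Let $\mathcal U$ be the event that $|\hat\sigma-1|\le h$ and that the supremum in Lemma 6.1(a) for $\zeta=1$ is at most $h$. It depends only on $U$, and its complement is negligible. Set $\Xi_1=\Xi_2=0$ outside $\mathcal U$, and condition on a value of $U$ in $\mathcal U$. Both terms are centred, and Lemma 6.1(b) gives the moment bounds in (9).

The two terms are uncorrelated, and $\mathrm{Var}(\Xi\mid U)$ equals

$$\frac1{n^2}\sum_i\chi(U_i)^2E_Ue_i^2+\frac1{n^4}\sum_{i\ne l}\big\{\Psi_{il}^2\,E_Ue_i^2\,E_U\xi_l^2+\Psi_{il}\Psi_{li}\,E_U(e_i\xi_i)E_U(e_l\xi_l)\big\},$$

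where $E_U$ is the conditional expectation. On $\mathcal I$, the moments $E_Ue_i^2$, $E_U\xi_i^2$ and $E_U(e_i\xi_i)$ differ by $O(m)$ from $\sigma_Y^2$, $E(Z^2\tilde Y^2)$ and $E(Z\tilde Y^2)$ respectively. On $\mathcal U$, sums may be replaced by integrals with an error $O(h)$. Since $\tilde K$ is odd,

$$\frac{h^3}{n^2}\sum_{i\ne l}\Psi_{il}^2=I_0+O(h),\qquad\frac{h^3}{n^2}\sum_{i\ne l}\Psi_{il}\Psi_{li}=-I_0+O(h).$$

Together with Lemma 5.1, this gives $\mathrm{Var}(\Xi\mid U)=v^2\{1+O(h+m)\}$.

Cut $\mathcal I$ into $O(1/h)$ cells of length $Ch$, and group the terms of $\Xi$ by the cell containing $U_i$. Given $U$, the group totals $\Xi^{(j)}$ are centred and 2-dependent. By Lemma 6.1(b), $\|\Xi^{(j)}\|_3\lesssim\sqrt h\,\varsigma$. For a standardized sum of centred 2-dependent variables, the Kolmogorov distance to $\Phi$ is at most a constant times the sum of the standardized third absolute moments (Chen and Shao, 2004). Here that bound is $O(\sqrt h)$ when $m$ is below a small constant. For larger $m$ the last assertion of (9) is trivial. This proves (9).

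*Elimination of $G$.* By (19) and (21), Lemma 6.2 applies. Put $L^\#=L-LHL$ and $D=D_0\theta+D_1\theta_*+D_2$. Equation (18) becomes

$$\begin{aligned}U^\top L^\#U\,D_0+U^\top L^\#V\,D_1&=-U^\top LHW,\\U^\top L^\#V\,D_0+V^\top L^\#V\,D_1&=V^\top W-V^\top LHW,\\D_2&=\mathcal G^{-1}G^\top(W-LUD_0-LVD_1).\end{aligned} \tag{23}$$

We have $|LU|\prec\sqrt n\,h\Gamma$, $|LV|\prec\sqrt n\,\Gamma$ and $|W|\prec\sqrt{n\Gamma}$. By (16) and (21),

$$U^\top L^\#U=nh^2S\{1+O_\prec(\eta)\},\qquad V^\top L^\#V=2nS\{1+O_\prec(\eta)\}.$$

For the other entries we use

$$(I+\vartheta L)^{-1}=(I+\vartheta\Lambda)^{-1}+(I+\vartheta L)^{-1}\vartheta\Omega(I+\vartheta\Lambda)^{-1},\qquad\|(I+\vartheta L)^{-1}\|\le1. \tag{24}$$

By Lemma 6.1(a) and (19), uniformly over $I$ and $F$,

$$\frac1n\sum_{U_i\in I}\zeta_iF(U_i)\prec|I|\,\|F\|_h\times\begin{cases}\delta,&\zeta_i=V_i,\\h\Gamma,&\zeta_i=W_i,\\\beta\sqrt\Gamma,&\zeta_i=V_iW_i.\end{cases} \tag{25}$$

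Note that $\|\vartheta\lambda/(1+\vartheta\lambda)\|_h\prec p/n$. Apply (25) to each row of $\Omega(I+\vartheta\Lambda)^{-1}$. It shows that the last term in (24) maps $V$ to a vector of length $O_\prec(p\delta/\sqrt n)$, and $W$ to a vector of length $O_\prec(ph\Gamma/\sqrt n)$. The diagonal term in (24) is handled by (25) with $I=\mathcal I$. Using (16) and $\vartheta L(I+\vartheta L)^{-1}=I-(I+\vartheta L)^{-1}$, we obtain

$$\begin{aligned}\frac{U^\top L^\#V}n&=\frac{(LU)^\top(I+\vartheta L)^{-1}V}n+O_\prec\Big(\frac{h\Gamma\sqrt p}n\Big)\prec h\Gamma\delta,\\[2pt]\frac{U^\top LHW}n&=\frac{\vartheta(LU)^\top(I+\vartheta L)^{-1}W}n+O_\prec\Big(\frac{h\sqrt{p\Gamma}}n\Big)\prec\frac pnh^2\Gamma+\frac{h\sqrt{p\Gamma}}n\lesssim\eta h^2\Gamma,\\[2pt]\frac{V^\top LHW}n&=\frac{\{V-(I+\vartheta L)^{-1}V\}^\top W}n+O_\prec\Big(\frac{\sqrt{p\Gamma}}n\Big)\prec\frac pn\beta\sqrt\Gamma+\frac{\sqrt{p\Gamma}}n\lesssim\frac pn\,m\bar mJ+\mathcal E .\end{aligned}$$

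*The solution.* These bounds show that (23) has a unique solution outside a negligible event. Its first equation gives $D_0\prec\eta+\sqrt\nu|D_1|$. Substitute this in the second equation, and use (22), $h\Gamma\delta\lesssim\mathcal E$ and $\eta\varsigma\lesssim\mathcal E$. It follows that $D_1$ satisfies (7). Then (5) gives

$$D_0\prec\eta+\iota,\qquad\iota=\sqrt\nu\,\bar mm^{2k-1}/\Gamma\le\sqrt\nu\,\Gamma^{-1/(2k)}\le\nu^{1/4}.$$

Set $\Delta_j=D_j/(1+D_0)$ for $j=1,2$. By (5), $\eta\varsigma\lesssim\mathcal E$ and $\iota\varsigma\lesssim\eta\,m\bar mJ$. The division therefore preserves (7).

By (20), $|G^\top W|^2=pnQ\{1+O_\prec(\eta)\}$. The third equation of (23) then gives

$$|D_2|=R\{1+O_\prec(\eta)\}+O_\prec\big\{\sqrt{p/n}\,(h|D_0|+|D_1|)\big\}.$$

Since $R\gtrsim\sqrt{p/n}$, this proves (8). Finally, multiplying $G$ on the right by an orthogonal matrix rotates $D_2$ and leaves $D_0$ and $D_1$ unchanged. This proves the rotational invariance. ■

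**Proof of Lemma 5.3** Let $\underline m\le m\le1/2$ and let $\epsilon>0$ be small. By (6), (7) and (9),

$$\Delta_1=\frac{m\bar mJ+\Xi}{2S}+O_\prec(p^{-c}B)\prec B .$$

We claim that $|m+\bar m\Delta_1|\ge p^{-\epsilon}B$ with probability $1-o(1)$, uniformly in $m$.

If $m^{2k-1}\ge p^{\epsilon/2}\varsigma$, then $\Delta_1\ge cB$ outside a negligible event, and the claim holds. Otherwise $m\ll1$ and $\Gamma B\le2p^{\epsilon/2}\varsigma$. Failure of the claim then confines $\Xi$, outside a negligible event, to a nonrandom interval of length $O(p^{-\epsilon/2}v)$. By (9) this has probability $o(1)$.

The denominator in (10) is $O_\prec(1+R+B)$. With probability $1-o(1)$, therefore,

$$m^+\ge p^{-2\epsilon}\frac B{1+R+B}\ge p^{-3\epsilon}\min(p^{c_1}m,1).$$

Take $3\epsilon<\min(c_1/2,\epsilon_0)$. After at most $1+2/c_1$ steps the correlation is at least $p^{-3\epsilon}$. By Theorem 3.1, whose proof did not use the present lemma, one more step takes it above $1/2$. ■
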